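\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\PTS}{\hat p_{\mathrm{TS}}}
\newcommand{\normi}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\pts}{parts}

\title{Sample-Optimal Density Estimation via Tree Tensor Network States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a polynomial-time density estimator for tree tensor network states whose sample complexity in total variation is nearly linear in the dimension. Suppose that the network has $P$ parameters and that its bonds are detected by given sketch functions. The estimator returns a network of the same ranks with $\ell_1$ error $O(\sqrt{P/N})$ from $N$ samples, with an absolute constant. The conditioning of the sketches enters only through a burn-in sample size, which is nearly linear in $P$ and independent of the accuracy. We prove a matching minimax lower bound, and we show that the quadratic dependence on the dimension in the TTNS-Sketch method cannot be removed by a better analysis.
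\end{abstract}

\maketitle

\section{Introduction}

A generative model for a high-dimensional distribution should be cheap to store, to fit and to sample from. It should also need no more data than its number of parameters suggests. This paper shows that tree tensor network states (TTNS) can be fitted in polynomial time from such an amount of data.

We observe $N$ independent samples from a distribution $p^\star$ on $[n_1]\times\cdots\times[n_d]$. The distribution is a TTNS over a known tree $T=([d],E)$, with bond dimensions $r_e$ and with cores of arbitrary sign. We write
\[
P_k=n_k\prod_{e\ni k}r_e,\qquad P=\sum_{k=1}^dP_k
\]
for the size of the $k$-th core and of the whole network, and $\Delta\ge2$ for an upper bound on the degrees of $T$. For a tensor train with alphabet size $n$ and rank $r$, one has $P\le dnr^2$.

The closest earlier work is the TTNS-Sketch method of Tang, Hur, Khoo and Ying \cite{THKY}, which extends the tensor train method of \cite{Hur}. Their main theorem states that the output $\PTS$ satisfies, with probability $1-\eta$,
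\begin{equation}\label{eq:old}
\frac{\|\PTS-p^\star\|_\infty}{\normi{G_1^\star}\cdots\normi{G_d^\star}}\le\epsilon
\qquad\text{when}\qquad
N=\tilde O\!\left(\frac{L^2d^2}{\zeta^2\epsilon^2}\right).
\end{equation}
Here $L/\zeta$ is a condition number, and $\normi{G_k^\star}$ is the largest spectral norm of a slice of the $k$-th core. They remark that the same proof gives an $\ell_1$ version, again with $d^2$ samples. In that version the error is divided by a product of $d$ core norms, which is at least one and for which no bound uniform in $d$ is given.

\subsection{From quadratic to linear sample complexity}
We introduce an estimator, TTNS-Refit, which uses the same sketch functions and returns a TTNS $p_{\hat\theta}$ of the same ranks. With probability $1-\eta$,
\begin{equation}\label{eq:new}
\|p_{\hat\theta}-p^\star\|_1\le\epsilon
\qquad\text{when}\qquad
N=O\!\left(\frac{P+\log(1/\eta)}{\epsilon^2}+(2\kappa)^{14\Delta}\,P\log^6\frac d\eta\right),
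\end{equation}
where $\kappa\le L/\zeta$ and the implied constant is absolute. The error is not normalized, the factor $d^2$ is replaced by the number of parameters, and the condition number no longer multiplies $\epsilon^{-2}$. The first term is minimax optimal.

Sketching estimates each core to accuracy $N^{-1/2}$, and these $d$ errors can add up in $\ell_1$. We instead estimate larger and larger blocks of the tree. At each merge we linearize the network around the current estimates and fit all parameters of the merged block again. For bounded core sizes, a block of $b$ vertices then has error about $\sqrt{b/N}$. The errors of its sub-blocks survive only through their squares, which sum to about $b/N$ on each of $O(\log d)$ levels.

\subsection{Comparison with other sketching and spectral methods}
The rate $d/\sqrt N$ is still the one quoted for tensor train sketching in \cite{TDY}, and the quantum version of the method \cite{TCKY} also has quadratic sample complexity. Hierarchical sketching \cite{PCSK} has guarantees in the Frobenius norm. The estimator of \cite{PYKW} is designed for perturbations of a mean-field density.

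In total variation, Hsu, Kakade and Zhang \cite{HKZ} analyzed spectral learning of hidden Markov models. Fanizza, Galke, Lumbreras, Rouz\'e and Winter \cite{FGLRW} extended that analysis to signed and quantum realizations and to inhomogeneous chains. Both arguments need each local moment to accuracy $\epsilon/d$, and hence $d^2/\epsilon^2$ observations of it, times a power of the condition number. Nearly linear sample complexity is known for fully observed tree graphical models \cite{BGPV,DP}. Those results use the factorization into conditional probabilities, which a general TTNS does not have. To our knowledge, no polynomial-time estimator with subquadratic sample complexity in total variation was known for the class treated in \cite{THKY}, even on a path.

\subsection{Relation to existing techniques}
Refitting a linearized model is the classical one-step idea \cite[Section 5.7]{vdV}. Our decomposition of the tree is of the kind used for top trees \cite{AHLT}. Our weights are a regularized form of Lewis' change of density \cite{Lewis}, obtained with the contraction argument of Cohen and Peng \cite{CP}. Weights play a similar role in optimal least squares \cite{CM}. To sum over an exponentially large domain we use Lewis-weight sampling along a tree, the domain reduction technique of Bhattacharyya, Cormode, Fu and Meel \cite{BCFM}. As in \cite{HKZ,FGLRW}, we use that a long contraction of exact cores stays bounded. The new elements are the recursive linearization and a weight, computable from the data, in which its remainder is of second order.

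\subsection{Main contribution}
\begin{enumerate}
\item We prove \eqref{eq:new} for a polynomial-time algorithm on an arbitrary tree (Theorem \ref{thm:main}). The output gives an efficient sampler (Corollary \ref{cor:sample}).
\item We show that every estimator needs $\Omega((P+\log(1/\eta))/\epsilon^2)$ samples, on every tree with equal alphabet sizes $n\ge2$ and equal ranks $r\le n$ (Theorem \ref{thm:minimax}).
\item We show that TTNS-Sketch has $\ell_1$ error $\Omega(d/\sqrt N)$ on a well-conditioned binary tensor train of rank two (Theorem \ref{thm:sketchlower}). We also show that $d^2$ is unavoidable in the norm of \eqref{eq:old} (Proposition \ref{prop:sup}). The gain therefore requires both the total variation loss and a new algorithm.
\end{enumerate}

\subsection{Outline}
Section \ref{sec:notation} fixes the notation and the assumptions. Section \ref{sec:idea} derives the linearized model and its weights, and Section \ref{sec:alg} states the algorithm. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:lower} gives the lower bounds. The computation of the weights and the longer lower bound proofs are in the appendices.

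\section{Introduction to TTNS and sketch functions}\label{sec:notation}

Throughout, $d\ge2$ and $X\sim p^\star$. We allow $n_k=1$, so networks with internal vertices are included. The symbol $\lesssim$ hides an absolute constant. Running times count exact arithmetic operations, with matrix factorizations and draws from explicit finite distributions available at polynomial cost.

\subsection{Notation for tensors on subtrees}

\begin{defn}(Tensor on a subtree)
For $A\subset[d]$, put $\cX_A=\prod_{k\in A}[n_k]$ and $P_A=\sum_{k\in A}P_k$. Let $\partial A$ be the set of edges with exactly one endpoint in $A$. If $A$ is connected, a \emph{tensor on $A$} is a function
\[
f\colon\cX_A\to\bR^{\partial A}:=\bigotimes_{e\in\partial A}\bR^{r_e}.
\]
We write $|f|(x)$ for the Frobenius norm of $f(x)$, and $\|f\|_1=\sum_x|f|(x)$.
\end{defn}

For tensors $f,g$ on adjacent disjoint sets, $f\cdot g$ is their contraction along the joining edge. By the Cauchy--Schwarz inequality, $|f\cdot g|\le|f|\otimes|g|$. A \emph{core} $G_k$ is a tensor on $\{k\}$. For $\theta=(G_1,\dots,G_d)\in\bR^P$, let $F_A(\theta)$ be the contraction of the cores in $A$. The TTNS defined by $\theta$ is $p_\theta=F_{[d]}(\theta)$.

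\begin{defn}(Weighted norm)
A \emph{weight} is a function $w\colon\cX_A\to[0,\infty)$. We put
\[
\|f\|_w^2=\sum_x\frac{|f|(x)^2}{w(x)},
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. If $w>0$, the associated inner product is $\langle\cdot,\cdot\rangle_w$.
\end{defn}

We use without comment that $\|f\|_1\le\|f\|_w$ whenever $\|w\|_1\le1$.

\subsection{Conditions on the distribution}

\begin{cond}(TTNS condition)\label{cond:rank}
For each $e\in E$, the unfolding matrix of $p^\star$ with respect to the two components of $T-e$ has rank at most $r_e$.
\end{cond}

\begin{cond}(Sketch condition)\label{cond:sketch}
For each orientation $k\to j$ of each edge $e=\{k,j\}$, we are given a vector-valued function $\phi_{k\to j}$ of the variables on the side of $k$. It has at most $m$ coordinates and Euclidean norm at most one. For a known $\kappa\ge1$,
\[
Z_{kj}:=\bE\big[\phi_{k\to j}(X)\phi_{j\to k}(X)^\top\big]
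\qquad\text{satisfies}\qquad\sigma_{r_e}(Z_{kj})\ge1/\kappa .
\]
\end{cond}

The hypotheses of \eqref{eq:old} imply these conditions. In the notation of \cite{THKY}, let $j$ be the parent of $k$. Take for $\phi_{k\to j}$ the left sketch $S_k$ tensored with the indicator vector of $x_k$, and for $\phi_{j\to k}$ the right sketch $T_k$, each divided by its largest norm. Then $Z_{kj}=Z_k^\star/L_k$, where $L_k\le L$ is the largest norm of the sketch of a single configuration. Their constants satisfy $\zeta_k\le\sigma_{r_e}(Z_k^\star)$, and their proof uses $\zeta=\min_k\zeta_k$. So one may take $\kappa\le L/\zeta$. We need neither recursive sketches nor a condition on their coefficient matrices $A_k^\star$.

\subsection{Equation for sketched marginals}
Call the sketches \emph{reduced} if both sketches of each edge $e=\{k,j\}$ take values in the unit ball of $\bR^{r_e}$ and $\|Z_{kj}^{-1}\|\le2\kappa$. The first step of the algorithm produces reduced sketches, and we assume them until Section \ref{sec:alg}.

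For connected $A$, let $\phi_{\partial A}$ be the tensor product of the sketches $\phi_{j\to k}$ with $k\in A$ and $j\notin A$. The \emph{sketched marginal} on $A$ is
\begin{equation}\label{eq:ZA}
Z_A(x)=\bE\big[\mathbf 1(X_A=x)\,\phi_{\partial A}(X)\big].
\end{equation}
It satisfies $\|Z_A\|_1\le1$, and $Z_{[d]}=p^\star$. The following identity is the usual basis of sketching and spectral methods.

\begin{lemma}\label{lem:glue}
Let $A,A'$ be disjoint connected sets joined by the edge $\{k,j\}$, with $k\in A$. Then $Z_{A\cup A'}=(Z_AZ_{kj}^{-1})\cdot Z_{A'}$, where the matrix acts on the index of this edge.
\end{lemma}

\begin{proof}
Write the unfolding at this edge as $\mathbf p=UV^\top$, where $U,V$ have $r_e$ columns and the rows of $\mathbf p$ belong to the side of $k$. Let $\Phi,\Psi$ have the values of $\phi_{k\to j},\phi_{j\to k}$ as rows. Both factors in $Z_{kj}=(\Phi^\top U)(V^\top\Psi)$ are invertible, so $\mathbf p=(\mathbf p\Psi)Z_{kj}^{-1}(\Phi^\top\mathbf p)$. Each sketch in $\phi_{\partial(A\cup A')}$ depends on only one side of the edge. Multiply by these sketches and sum over the variables outside $A\cup A'$.
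\end{proof}

\section{Main idea of TTNS-Refit}\label{sec:idea}

\subsection{Decomposition of the tree into blocks}
The set $[d]$ is the \emph{block} of level $0$. In each block we choose a vertex, its \emph{pivot}. The components left after removing the pivot are the \emph{child blocks}, and they lie on the next level. Each vertex is a pivot exactly once, so there are $d$ blocks.

\begin{lemma}\label{lem:blocks}
The pivots can be chosen in polynomial time so that $|\partial B|\le2$ for every block $B$ and the number of levels is $h\le2\log_2(2d)$.
\end{lemma}

The proof is in Section \ref{sec:proofs}. The smallest block containing both endpoints of an edge has one of them as its pivot, and we say that this endpoint \emph{owns} the edge. Every edge in $\partial B$ is owned by a vertex outside the block $B$.

Let $G_k^\star$ be $Z_{\{k\}}$ multiplied by $Z_{kj}^{-1}$ on each edge $\{k,j\}$ owned by $k$, and put $\theta^\star=(G_k^\star)_k$. This fixes our gauge. By Lemma \ref{lem:glue}, for connected $A$ the tensor $F_A(\theta^\star)$ is $Z_A$ multiplied by one inverse for each edge of $\partial A$ owned by a vertex of $A$. If $o(A)$ is the number of these edges, then
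\begin{equation}\label{eq:exact}
\|F_A(\theta^\star)\|_1\le(2\kappa)^{o(A)},\qquad\text{and}\qquad F_B(\theta^\star)=Z_B\ \text{ for every block }B.
\end{equation}

\begin{defn}(Items and parts)
An \emph{item} is a vertex or a block; the vertex $k$ and a block $\{k\}$ are different items. The set $\pts(B)$ consists of the pivot and the child blocks of $B$. It has at most $\Delta+1$ elements. We write $i<B$ if $i$ is a vertex of $B$ or a block strictly contained in $B$. For a vertex we put $F_k(\theta)=G_k$.
\end{defn}

\subsection{Linearizing the network}
For each item $i$, the algorithm computes an estimate $\hat F_i$ of $F_i(\theta^\star)$ and a weight $w_i$. Suppose that these are available for all $i<B$. Let $H_B$ be the contraction of the estimates of the parts of $B$. For $i\in\pts(B)$, let $\cE_{B,i}[f]$ be the same contraction with $f$ in place of $\hat F_i$.

\begin{defn}(Linearized model)
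Define affine functions of $\theta$ by $J_k(\theta)=G_k$ for vertices and
\begin{equation}\label{eq:J}
J_B(\theta)=H_B+\sum_{i\in\pts(B)}\cE_{B,i}\big[J_i(\theta)-\hat F_i\big]
\end{equation}
for blocks. Let $V_B$ be the linear span of all $J_B(\theta)$.
\end{defn}

Since $J_B$ depends only on the cores in $B$, we have $\dim V_B\le P_B+1$. To compare $J_B$ with $F_B$, write $F_i(\theta)=\hat F_i+\delta_i(\theta)$ and expand the contraction:
\[
F_B(\theta)=H_B+\sum_{i\in\pts(B)}\cE_{B,i}[\delta_i(\theta)]+Q_B(\theta),\qquad
Q_B(\theta)=\sum_{\substack{S\subset\pts(B)\\|S|\ge2}}\ \prod_{i\in S}\delta_i(\theta)\cdot\prod_{i\in\pts(B)\setminus S}\hat F_i .
\]
The products denote contractions. Subtracting \eqref{eq:J} gives $F_B-J_B=\sum_i\cE_{B,i}[F_i-J_i]+Q_B$. Since $F_k=J_k$ for vertices, iteration gives the exact identity
\begin{equation}\label{eq:remainder}
F_B(\theta)-J_B(\theta)=\sum_{\text{blocks }B'\subseteq B}\cE_{B,B'}[Q_{B'}(\theta)].
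\end{equation}
Here $\cE_{B,B'}$ is the composition of the maps $\cE$ along the chain of blocks from $B$ to $B'$, and $\cE_{B,B}$ is the identity. For each $x\in\cX_{B\setminus B'}$, it is a linear map from $\bR^{\partial B'}$ to $\bR^{\partial B}$. We write $|\cE_{B,B'}|(x)$ for its operator norm and $\|\cE_{B,B'}\|_1$ for the sum of these norms.

\subsection{Choice of weight}
Fix $\eta\in(0,1/2]$ and define
\begin{equation}\label{eq:params}
\begin{gathered}
K=(2\kappa)^\Delta,\qquad \ell=\log\frac d\eta,\qquad N'=\Big\lfloor\frac N{2h+2}\Big\rfloor,\qquad
\gamma=\frac{1+\sqrt{2\log(10d/\eta)}}{\sqrt{N'}},\qquad\lambda=6K^2\gamma,\\
\Sigma=h\lambda^2P,\qquad t_i=\lambda\sqrt{P_i}\ \ (i\ne[d]),\qquad
t_{[d]}=C_1\sqrt{\frac{P+\log(1/\eta)}N}.
\end{gathered}
\end{equation}
The absolute constant $C_1$ is fixed in the proof of Theorem \ref{thm:main}. The number $t_i$ will bound the error of $\hat F_i$. We always assume
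\begin{equation}\label{eq:burnin}
N\ge C_0K^{14}P\ell^6
\end{equation}
for a sufficiently large absolute constant $C_0$.

We shall estimate $Z_B$ by projecting its empirical version onto $V_B$ in a weighted inner product. A bound on the remainder \eqref{eq:remainder} in $\ell_1$ would not suffice for this, since the projection may have large norm in $\ell_1$. We therefore build the shape of the remainder into the weight. Define
\begin{align}
b_B&=\sum_{B'\subseteq B}|\cE_{B,B'}|\otimes\sum_{\substack{S\subset\pts(B')\\|S|\ge2}}\ \bigotimes_{i\in S}(t_iw_i)\otimes\bigotimes_{i\in\pts(B')\setminus S}|\hat F_i|,\label{eq:b}\\
w_B^0&=\frac1{|\cX_B|}+|H_B|+\sqrt{\frac N{P_B}}\;b_B.\label{eq:w0}
\end{align}
Both depend only on quantities that are already computed. The next lemma enlarges $w_B^0$ so that a single sample has bounded influence. It is proved in Appendix \ref{app:weights}.

\begin{lemma}(Computable weights)\label{lem:weights}
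Suppose that Algorithm \ref{alg} has processed all $i<B$, and that $\|w_B^0\|_1\le4$. There is a randomized procedure which uses $N^{O(1)}$ operations and no samples, and returns a basis $v_1,\dots,v_D$ of $V_B$, a weight $w_B$ and a symmetric matrix $\tilde\Gamma_B$. With probability at least $1-\eta/(10d)$:
\begin{enumerate}
\item[(a)] $\|w_B\|_1\le1$ and $w_B\ge w_B^0/8$;
\item[(b)] $|f|(x)\le7\sqrt{P_B}\,w_B(x)\|f\|_{w_B}$ for all $f\in V_B$ and $x\in\cX_B$;
\item[(c)] $(1-\frac1N)\Gamma_B\preceq\tilde\Gamma_B\preceq(1+\frac1N)\Gamma_B$, where $\Gamma_B=(\langle v_a,v_b\rangle_{w_B})_{a,b}$.
\end{enumerate}
The values of the $v_a$ and of $w_B$ at any point, and the coordinates of the affine map $J_B$ in this basis, can be computed in $N^{O(1)}$ operations. The exponents are absolute.
\end{lemma}

\section{TTNS-Refit for empirical distributions}\label{sec:alg}

Reserve $\lceil N/2\rceil$ samples for level $0$, and form $h+1$ batches of size $N'$ from the others. Two of these batches are preliminary, and one is assigned to each of the levels $1,\dots,h-1$. The method is Algorithm \ref{alg}. If one of its operations is undefined, it returns arbitrary cores.

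\begin{algorithm}[ht]
\caption{TTNS-Refit.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples, the tree $T$, ranks $r_e$, sketches $\phi_{k\to j}$, and $\kappa,\eta$.
\STATE \textsc{Reducing.} Estimate each $Z_{kj}$ from the first preliminary batch. Let $U,V$ hold the leading $r_e$ left and right singular vectors of the estimate. Replace $\phi_{k\to j},\phi_{j\to k}$ by $U^\top\phi_{k\to j},V^\top\phi_{j\to k}$.
\STATE \textsc{Sketching.} With the new sketches, estimate all $Z_{kj}$ and $Z_{\{k\}}$ from the second preliminary batch. Obtain $\hat F_k$ by substituting these estimates in the definition of $G_k^\star$. Set $w_k=1/n_k$.
\STATE \textsc{Refitting.} For each block $B$, from the deepest level to level $0$, apply Lemma \ref{lem:weights}. Let $\hat Z_B$ be the empirical version of \eqref{eq:ZA} on the batch of that level, and set
\[
y_a=\langle v_a,\hat Z_B\rangle_{w_B},\qquad \hat F_B=\sum_a(\tilde\Gamma_B^{-1}y)_a\,v_a .
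\]
\STATE \textsc{CoreSolving.} Let $\hat\theta$ minimize
\begin{equation}\label{eq:LS}
\mathcal Q(\theta)=\frac{\|J_{[d]}(\theta)-\hat F_{[d]}\|_{w_{[d]}}^2}{t_{[d]}^2}+\frac1\Sigma\sum_{i<[d]}\|J_i(\theta)-\hat F_i\|_{w_i}^2,
\end{equation}
with the norm on each $V_B$ computed from $\tilde\Gamma_B$ in place of $\Gamma_B$.
\RETURN The cores $\hat\theta$.
\end{algorithmic}
\end{algorithm}

Each $y_a$ is the sample average of $\langle v_a(X_B),\phi_{\partial B}(X)\rangle/w_B(X_B)$. Since $J_B(\theta)-\hat F_B\in V_B$, the last step is an explicit linear least-squares problem in $P$ unknowns. It is needed because $\hat F_{[d]}$ may have larger ranks than $p^\star$.

\section{Sample complexity bound of TTNS-Refit}\label{sec:upper}

\begin{theorem}(Sample complexity of TTNS-Refit)\label{thm:main}
There are absolute constants $C_0,C_1$ with the following property. Assume Conditions \ref{cond:rank} and \ref{cond:sketch}, let $\eta\in(0,1/2]$, and let
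\[
N\ge C_0(2\kappa)^{14\Delta}P\log^6(d/\eta).
\]
Then Algorithm \ref{alg} returns cores $\hat\theta$ with bond dimensions $r_e$ such that, with probability at least $1-\eta$,
\[
\|p_{\hat\theta}-p^\star\|_1\le4C_1\sqrt{\frac{P+\log(1/\eta)}N}.
\]
It uses $O(dN)$ evaluations of sketch functions and $(Nm)^{O(1)}$ operations, with an absolute exponent.
\end{theorem}

This implies \eqref{eq:new}. For example, consider an inhomogeneous hidden Markov model of length $d$ with $r$ states and $n$ symbols, whose consecutive pair marginals have $r$-th singular value at least $1/\kappa$. It is learned from
\[
O\big((dnr^2+\log(1/\eta))/\epsilon^2+\kappa^{28}dnr^2\log^6(d/\eta)\big)
\]
sequences, with no mixing assumption.

\subsection{Preliminaries}
We have $\ell>1$, $h\le3\ell$, $K\ge\max\{4,\Delta+1,2\kappa\Delta\}$ and $N^{-1/2}\le\gamma\lesssim\ell/\sqrt N$. Hence $\Sigma\lesssim K^4\ell^3P/N$. For large $C_0$, \eqref{eq:burnin} therefore gives
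\begin{equation}\label{eq:small}
K^3\Sigma\le10^{-3}\sqrt{P/N},\qquad K^3\ell\sqrt\Sigma\le10^{-3}.
\end{equation}
In particular, $3K\gamma\le1$ and $4\kappa\gamma\le1$. Blocks on one level are disjoint, so
\begin{equation}\label{eq:sumt}
\sum_{i<B}t_i^2=\lambda^2\sum_{B'\subseteq B}P_{B'}\le\Sigma\,\frac{P_B}P.
\end{equation}

We use two standard concentration bounds. Let $\bar\xi$ be the mean of $M$ independent copies of a vector $\xi$ in a Euclidean space. Suppose that $\|\xi\|\le R$, and that $\bE\langle f,\xi\rangle^2\le\sigma^2$ for all unit vectors $f$. For $t>0$, each of
\begin{align}
\|\bar\xi-\bE\xi\|&\le R(1+\sqrt{2t})/\sqrt M,\label{eq:mcd}\\
\|\bar\xi-\bE\xi\|&\lesssim R/\sqrt M+\sigma\sqrt{t/M}+Rt/M\label{eq:bous}
\end{align}
holds with probability at least $1-\ee^{-t}$. Since $\bE\|\bar\xi-\bE\xi\|\le R/\sqrt M$, the first follows from the bounded differences inequality and the second from Bousquet's inequality \cite{Bousquet}.

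\begin{defn}(Accurate item)
An item $i$ is \emph{accurate} if $\|w_i\|_1\le1$ and
\[
\|\hat F_i-F_i(\theta^\star)\|_{w_i}\le t_i,\qquad\|\hat F_i-J_i(\theta^\star)\|_{w_i}\le t_i.
\]
\end{defn}

\subsection{Derivation of the sample complexity}
The main deterministic estimate is the following lemma, whose proof is in Section \ref{sec:proofs}.

\begin{lemma}(Second-order remainder)\label{lem:remainder}
Suppose that the sketches are reduced and that all $i<B$ are accurate.
\begin{enumerate}
\item[(i)] $\|H_B-Z_B\|_1\le1/\ell$.
\item[(ii)] Let $\theta$ be arbitrary and put $a_i=\|F_i(\theta)-\hat F_i\|_1$. If $\sum_{i<B}a_i^2\le1/K$, then
\[
\|F_B(\theta)-J_B(\theta)\|_1\le6K^3\sum_{i<B}a_i^2.
\]
\item[(iii)] Both $\|b_B\|_1$ and $\|Z_B-J_B(\theta^\star)\|_{b_B}^2$ are at most $\sqrt{P_B/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The running time follows from Lemma \ref{lem:weights} and the remarks after Algorithm \ref{alg}. For the error we follow the steps of the algorithm. Every use of \eqref{eq:mcd} has $t=\log(10d/\eta)$.

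\emph{Reducing.} By \eqref{eq:mcd}, each estimate $\hat Z_{kj}$ is within $\gamma$ of $Z_{kj}$ in Frobenius norm. Two applications of Weyl's inequality give
\[
\sigma_{r_e}(U^\top Z_{kj}V)\ge\sigma_{r_e}(\hat Z_{kj})-\gamma\ge\frac1\kappa-2\gamma\ge\frac1{2\kappa}.
\]
So the new sketches are reduced. We condition on them, and define $Z_{kj}$, $Z_A$ and $\theta^\star$ with them.

\emph{Sketching.} By \eqref{eq:mcd}, all $Z_{kj}$ and $Z_{\{k\}}$ are estimated within $\gamma$ in Frobenius norm. Then $\|\hat Z_{kj}^{-1}\|\le4\kappa$ and $\|\hat Z_{kj}^{-1}-Z_{kj}^{-1}\|\le8\kappa^2\gamma$. Expanding the product that defines $G_k^\star$, we get
\[
\|\hat F_k-G_k^\star\|_F\le K\big[(1+\gamma)(1+4\kappa\gamma)^\Delta-1\big]\le K(\ee^{3K\gamma}-1)\le\lambda.
\]
Since $\|\cdot\|_{w_k}=\sqrt{n_k}\,\|\cdot\|_F$, all vertices are accurate.

\emph{Refitting.} Suppose that all $i<B$ are accurate. Lemma \ref{lem:remainder}(i) and (iii) give $\|w_B^0\|_1\le1+2+1$, so Lemma \ref{lem:weights} applies. Assume its conclusions and write $w=w_B$. By (a) and Lemma \ref{lem:remainder}(iii),
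\begin{equation}\label{eq:bias}
\|Z_B-J_B(\theta^\star)\|_w^2\le8\sqrt{P_B/N}\;\|Z_B-J_B(\theta^\star)\|_{b_B}^2\le8P_B/N.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $V_B$ for $\langle\cdot,\cdot\rangle_w$. The space $V_B$ and the weight $w$ are independent of the batch used for $B$. Conditionally on them, $\Pi\hat Z_B$ is a mean of independent copies of the vector $\xi\in V_B$ defined by
\[
\langle f,\xi\rangle_w=\frac{\langle f(X_B),\phi_{\partial B}(X)\rangle}{w(X_B)},\qquad f\in V_B.
\]
We have $\bE\xi=\Pi Z_B$, and $\|\xi\|_w\le7\sqrt{P_B}$ by (b). The coordinate vector of $\Pi\hat Z_B$ is $\Gamma_B^{-1}y$, so (c) gives
\[
\|\hat F_B-\Pi\hat Z_B\|_w\le\frac{\|\Pi\hat Z_B\|_w}{N-1}\le\sqrt{P_B/N}.
\]
Since $J_B(\theta^\star)\in V_B$, the distances from $\Pi Z_B$ to $Z_B$ and to $J_B(\theta^\star)$ are both at most $\|Z_B-J_B(\theta^\star)\|_w$. With \eqref{eq:bias}, this shows
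\begin{equation}\label{eq:blockerr}
\max\big\{\|\hat F_B-Z_B\|_w,\ \|\hat F_B-J_B(\theta^\star)\|_w\big\}\le\|\Pi\hat Z_B-\Pi Z_B\|_w+4\sqrt{P_B/N}.
\end{equation}
If $B\ne[d]$, then \eqref{eq:mcd} bounds the right side by $11\gamma\sqrt{P_B}\le t_B$, and $B$ is accurate.

If $B=[d]$, then $Z_B=p^\star$. For $f\in V_B$ with $\|f\|_w=1$, we get from (a), (b) and Lemma \ref{lem:remainder}(i) that
\[
\bE\langle f,\xi\rangle_w^2=\sum_xp^\star\frac{f^2}{w^2}\le\sum_x|H_B|\frac{f^2}{w^2}+49P\,\|p^\star-H_B\|_1\le8+\frac{49P}\ell.
\]
Apply \eqref{eq:bous} with $M=\lceil N/2\rceil$ and $t=\log(2/\eta)\le\ell\le\sqrt N$. The right side of \eqref{eq:blockerr} is then at most $C_1\sqrt{(P+\log(1/\eta))/N}$ for an absolute constant $C_1$. With this choice of $C_1$, the block $[d]$ is accurate too.

We have used \eqref{eq:mcd} and Lemma \ref{lem:weights} fewer than $5d$ times in total, and \eqref{eq:bous} once. So with probability at least $1-\eta$, all items are accurate and (c) holds for all blocks. The rest of the proof is deterministic.

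\emph{Solving for the cores.} Accuracy and \eqref{eq:sumt} give $\mathcal Q(\theta^\star)\le2$. By (c), $\mathcal Q(\hat\theta)\le2\frac{N+1}{N-1}\le4$. Therefore
\begin{equation}\label{eq:fit}
\|J_{[d]}(\hat\theta)-\hat F_{[d]}\|_1\le2t_{[d]},\qquad\sum_{i<[d]}\|J_i(\hat\theta)-\hat F_i\|_1^2\le4\Sigma.
\end{equation}
Put $a_i=\|F_i(\hat\theta)-\hat F_i\|_1$. For $1\le j\le h$, let $A_j$ be the sum of $a_i^2$ over all vertices and all blocks of level at least $j$. We show $A_j\le9\Sigma$ by downward induction. The sum $A_h$ contains only vertices, so $A_h\le4\Sigma$ by \eqref{eq:fit}. Suppose that $A_{j+1}\le9\Sigma$. As $9\Sigma\le1/K$, Lemma \ref{lem:remainder}(ii) applies to each block of level at least $j$. Each item lies below at most $h$ blocks, so
\[
\sum_{B\text{ of level}\ge j}\|F_B(\hat\theta)-J_B(\hat\theta)\|_1\le6K^3hA_{j+1}\le54K^3h\Sigma\le\sqrt\Sigma
\]
by \eqref{eq:small}. The triangle inequality in $\ell_2$ and \eqref{eq:fit} now give $\sqrt{A_j}\le2\sqrt\Sigma+\sqrt\Sigma$, which completes the induction.

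Finally, apply Lemma \ref{lem:remainder}(ii) to $B=[d]$, using $A_1\le9\Sigma$. Together with \eqref{eq:fit} and \eqref{eq:small},
\begin{align*}
\|p_{\hat\theta}-p^\star\|_1&\le\|F_{[d]}(\hat\theta)-J_{[d]}(\hat\theta)\|_1+\|J_{[d]}(\hat\theta)-\hat F_{[d]}\|_1+\|\hat F_{[d]}-p^\star\|_1\\
&\le54K^3\Sigma+2t_{[d]}+t_{[d]}\le4t_{[d]}.\qedhere
\end{align*}
\end{proof}

\subsection{Remarks on sampling}
The output may have negative entries. Clipping the conditional probabilities, as in \cite{BMS}, removes them at a constant cost.

\begin{cor}\label{cor:sample}
If $\|p_{\hat\theta}-p^\star\|_1\le\epsilon\le1/2$, then one can evaluate and sample in polynomial time a probability distribution $q$ with $\|q-p^\star\|_1\le4\epsilon$.
\end{cor}

\begin{proof}
Let $f=p_{\hat\theta}/\sum_xp_{\hat\theta}(x)$, so that $\|f-p^\star\|_1\le2\epsilon/(1-\epsilon)\le4\epsilon$. Its marginals $f(x_{\le k})$ are computed by contraction. Put $q(x_k\mid x_{<k})=f(x_{\le k})_+/\sum_yf(x_{<k},y)_+$. The denominator is at least $f(x_{<k})_+$. By induction on $k$, it is positive whenever $q(x_{<k})>0$, and $q(x_{\le k})\le f(x_{\le k})_+$. Hence $\|q-p^\star\|_1=2\sum(q-p^\star)_+\le2\sum(f-p^\star)_+=\|f-p^\star\|_1$.
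\end{proof}

\subsection{Proof of results}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
Let $c$ be a centroid of $B$, so that each component of $B\setminus\{c\}$ has at most $|B|/2$ vertices. If $|\partial B|\le1$, take $c$ as the pivot. Each child then has at most two boundary edges and at most half the size.

If $|\partial B|=2$, let $a,b\in B$ be the inner endpoints of these edges. Take as pivot the median of $a,b,c$, the vertex common to the three paths between them. No child contains both $a$ and $b$, so each child has at most two boundary edges. A child containing $a$ or $b$ does not contain $c$, so it has at most half the size. Every other child has one boundary edge. Thus the size is at least halved in any two consecutive steps, and $h\le2\log_2d+2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:remainder}]
Fix a block $B'\subseteq B$. We first show that
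\begin{equation}\label{eq:env}
\|\cE_{B,B'}\|_1\le\ee K.
\end{equation}
The map $\cE_{B,B'}$ is contraction with the estimates $\hat F_i$, $i\in I$, where $I$ consists of the parts that branch off the chain from $B$ to $B'$. These items partition $B\setminus B'$. There are at most $\Delta h$ of them, and each has at most $\Delta$ boundary edges.

Write $\hat F_i=F_i(\theta^\star)-\delta_i(\theta^\star)$ and expand. Consider the term in which the error is chosen exactly for $i\in S\subset I$. The exact factors contract to the tensors $F_A(\theta^\star)$, where $A$ runs over the components of the union of the items in $I\setminus S$. An edge of $\partial A$ owned by a vertex of $A$ is not in $\partial B$. It therefore leads to $B'$ or to an item in $S$, and so $\sum_Ao(A)\le2+\Delta|S|$. By \eqref{eq:exact}, this term contributes at most $K^{1+|S|}\prod_{i\in S}t_i$. Summing over $S$ gives
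\[
\|\cE_{B,B'}\|_1\le K\exp\Big(K\sum_{i\in I}t_i\Big).
\]
Since $\sum_{i\in I}t_i\le\lambda\sqrt{\Delta hP}=\sqrt{\Delta\Sigma}\le1/K$, this proves \eqref{eq:env}.

Next put $\tau=\sum_{i\in\pts(B')}t_i$, so that $\tau\le\sqrt{K\Sigma}\le1$. By \eqref{eq:exact}, $\|F_i(\theta^\star)\|_1$ is at most $K$ for the pivot and at most one for a child block. Hence, for every $S\subset\pts(B')$,
\begin{equation}\label{eq:prod}
\prod_{i\in\pts(B')\setminus S}\|\hat F_i\|_1\le K\ee^\tau\le\ee K.
\end{equation}
Take $B'=B$ and expand $H_B$ around the exact parts. The same norm bounds give $\|H_B-Z_B\|_1\le K(\ee^\tau-1)\le2K\sqrt{K\Sigma}\le1/\ell$. This is (i).

For (ii), put $s=\sum_{i\in\pts(B')}a_i$, so that $s^2\le K\sum_{i\in\pts(B')}a_i^2\le1$. Then
\[
\sum_{|S|\ge2}\prod_{i\in S}a_i\le\ee^s-1-s\le(\ee-2)s^2.
\]
Combining this with \eqref{eq:env}, \eqref{eq:prod} and $\ee^2(\ee-2)<6$, we obtain
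\begin{equation}\label{eq:master}
\sum_{B'\subseteq B}\|\cE_{B,B'}\|_1\sum_{\substack{S\subset\pts(B')\\|S|\ge2}}\ \prod_{i\in S}a_i\prod_{i\in\pts(B')\setminus S}\|\hat F_i\|_1\le6K^3\sum_{i<B}a_i^2.
\end{equation}
This holds for all nonnegative numbers $a_i$ with $\sum_{i<B}a_i^2\le1/K$. Together with \eqref{eq:remainder}, it proves (ii).

For (iii), write $[f]_w=\max\{\|f\|_w^2,\|w\|_1\}$. This quantity obeys three rules:
\begin{gather*}
[f]_{|f|}=\|f\|_1,\qquad[f+g]_{w+w'}\le[f]_w+[g]_{w'},\\
[f]_{w\otimes w'}\le[f_1]_w[f_2]_{w'}\quad\text{if }|f|\le|f_1|\otimes|f_2|.
\end{gather*}
The second follows from $(u+u')^2/(w+w')\le u^2/w+u'^2/w'$, and the others are immediate. Accuracy gives $[\delta_i(\theta^\star)]_{t_iw_i}\le t_i$. The terms of \eqref{eq:remainder} and \eqref{eq:b} correspond one to one. So the rules bound $[Z_B-J_B(\theta^\star)]_{b_B}$ by the left side of \eqref{eq:master} with $a_i=t_i$. By \eqref{eq:sumt} and \eqref{eq:small}, this is at most $6K^3\Sigma P_B/P\le\sqrt{P_B/N}$.
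\end{proof}

\section{Lower bounds}\label{sec:lower}

The first result shows that the leading term of \eqref{eq:new} is optimal, also among estimators with unlimited running time. It is proved in Appendix \ref{app:minimax}.

\begin{theorem}(Minimax lower bound)\label{thm:minimax}
There is an absolute constant $c>0$ with the following property. Let $T$ be any tree, and let $r_e=r$ and $n_k=n\ge\max\{r,2\}$ for all $e,k$. Let $\phi_{k\to j}$ be the indicator vector of $x_k$, and let $\kappa=4r\Delta$, $\epsilon\le c/\Delta$ and $\eta\le1/8$. Suppose that an estimator has $\ell_1$ error at most $\epsilon$ with probability at least $1-\eta$ for every $p^\star$ satisfying Conditions \ref{cond:rank} and \ref{cond:sketch}. Then $N\ge c\,(P+\log(1/\eta))/\epsilon^2$.
\end{theorem}

For this class, the sample complexity is thus $\Theta((P+\log(1/\eta))/\epsilon^2)$ whenever $\epsilon\le c(2\kappa)^{-7\Delta}\log^{-3}(d/\eta)$, and it is attained in polynomial time.

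The second result shows that TTNS-Sketch does not attain this rate after any burn-in. It is proved in Appendix \ref{app:sketch}.

\begin{theorem}(Lower bound for TTNS-Sketch)\label{thm:sketchlower}
Let $\pi_\pm$ be the distribution on $\{-1,1\}$ with mean $\pm1/2$, and let $p^\star=\frac12(\pi_+^{\otimes d}+\pi_-^{\otimes d})$ with $d\ge3$. Let $\PTS$ be the output of TTNS-Sketch on the path rooted at $d$, with the Markov sketch functions of \cite{THKY} and rank two. Then
\[
\liminf_{N\to\infty}\bP\Big[\|\PTS-p^\star\|_1>\frac{d-2}{72\sqrt N}\Big]\ge\frac17.
\]
\end{theorem}

This distribution satisfies our conditions with the same sketches, $\kappa=8$ and $P\le8d$. So TTNS-Refit has error $O(\sqrt{d/N})$ on it.

The last result concerns the norm in \eqref{eq:old}. For a product distribution, represented with all ranks equal to one, the denominator there equals $\|p^\star\|_\infty$.

\begin{prop}\label{prop:sup}
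Let $d\ge32$ and $\epsilon\le1/4$. Suppose that an estimator $\tilde p$ satisfies $\|\tilde p-p^\star\|_\infty\le\epsilon\|p^\star\|_\infty$ with probability at least $3/4$ for every product distribution on $\{-1,1\}^d$. Then $N\gtrsim d^2/\epsilon^2$.
\end{prop}

\begin{proof}
Put $a=16\epsilon/d$ and $p_\omega(x)=\prod_k(1+a\omega_kx_k)/2$. By the Varshamov--Gilbert bound, there are at least $2^{d/8}$ sign vectors $\omega$ with pairwise Hamming distance at least $d/8$. All $p_\omega$ have the same supremum norm. For two of these vectors, evaluation at $x=\omega$ gives
\[
\|p_\omega-p_{\omega'}\|_\infty\ge(1-\ee^{-4\epsilon})\|p_\omega\|_\infty>2\epsilon\|p_\omega\|_\infty.
\]
So the estimator identifies $\omega$ with probability at least $3/4$. The pairwise Kullback--Leibler divergences are at most $3da^2$, and Fano's inequality gives $Nda^2\gtrsim d$.
\end{proof}

\section{Conclusion}
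Under the assumptions used for sketching, a TTNS distribution can be learned in total variation at the minimax rate, in polynomial time and without increasing its ranks. The sample size is linear in the number of parameters, apart from logarithmic factors in the burn-in.

We have not optimized the burn-in, and we do not know whether its exponent of $\kappa$ must grow with the degree. The running time is a much larger polynomial than that of TTNS-Sketch, and we report no numerical experiments. Unknown trees and misspecified ranks are not treated.

\appendix

\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

\subsection{Representation of the linearized model}
Build a block $B$ from its pivot $k$ by attaching its children one at a time. Start with $A=\{k\}$, $H_A=\hat F_k$ and $J_A(\theta)=G_k$. On attaching a child $B'$, put
\[
H_{A\cup B'}=H_A\cdot\hat F_{B'},\qquad J_{A\cup B'}=J_A\cdot\hat F_{B'}+H_A\cdot(J_{B'}-\hat F_{B'}).
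\]
After the last child, this gives $H_B$ and \eqref{eq:J}.

Let the vector $\psi_A(x_A)$ list the entries of $H_A(x_A)$ and of all coefficients of the affine map $\theta\mapsto J_A(\theta)(x_A)$. Each edge of $\partial A$ meets $k$ or lies in $\partial B$, so $\dim\bR^{\partial A}\le P^3$. The length of $\psi_A$ is therefore at most $R:=(P+2)P^3$. The estimate $\hat F_{B'}\in V_{B'}$ is a known linear combination of the coefficients of $J_{B'}$. Hence $\psi_{A\cup B'}$ is a known bilinear function of $\psi_A$ and $\psi_{B'}$. Recursively, $\psi_B$ is obtained from tables at the vertices by a binary tree of $|B|-1$ bilinear \emph{merges}.

Both $\psi_B(x)$ and $\sum_x\psi_B(x)\psi_B(x)^\top$ can be computed along these merges in $P^{O(1)}$ operations. This gives a basis $v_1,\dots,v_D$ of $V_B$ which is orthonormal for the unweighted inner product, and the coordinates of $J_B$ in it.

Each weight constructed below is an explicit function of $w_B^0(x)$ and $\psi_B(x)$. To evaluate it at $x$, compute $\hat F_i$ and $w_i$ at the restrictions of $x$, once for each item $i<B$, from the bottom up. Formula \eqref{eq:b} has at most $d\,2^{\Delta+1}\le N$ terms, and its matrices have size at most $P^2\times P^2$. So one evaluation costs $N^{O(1)}$ operations, with an exponent independent of the level.

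\subsection{Approximate summation}
We use the following property of $\ell_1$ Lewis weights \cite{CP}. For a matrix $\mathbf A$ with at most $R$ columns, one can compute in polynomial time numbers $s_y>0$, one for each row, such that
\begin{equation}\label{eq:lewis}
s:=\sum_ys_y\le3R,\qquad|(\mathbf Ac)_y|\le s_y\|\mathbf Ac\|_1\quad\text{for all }c,y.
\end{equation}
The next lemma is the domain reduction of \cite{BCFM}, in a form that allows nonlinear integrands.

\begin{lemma}\label{lem:quad}
Let $\bar g$ be a finite sum of absolute values of linear forms in $\psi_B$, and let $g\colon\cX_B\to\bR$ satisfy $|g|\le\bar g$. For $\rho,\eta'\in(0,1)$, one can list a measure $\nu$ on $\cX_B$, in time polynomial in $P$, $1/\rho$ and $\log(1/\eta')$, such that
\[
\Big|\nu(g)-\sum_xg(x)\Big|\le\rho\|\bar g\|_1
\]
with probability at least $1-\eta'$.
\end{lemma}

\begin{proof}
We perform the merges from the bottom up. We keep one measure for each current set of vertices, and $\nu$ denotes their product. Initially each vertex carries counting measure, so that $\nu(g)=\sum_xg(x)$.

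When two sets merge into $A$, list the product $\nu'$ of their measures. Apply \eqref{eq:lewis} to the matrix with rows $\nu'(y)\psi_A(y)^\top$, for $y$ in the support of $\nu'$. Draw $y_1,\dots,y_M$ independently with probabilities $s_y/s$, and replace $\nu'$ by
\[
\frac1M\sum_{j=1}^M\frac{s\,\nu'(y_j)}{s_{y_j}}\,\delta_{y_j}.
\]
Let $g_A$ and $\bar g_A$ be the integrals of $g$ and $\bar g$ against the other current measures. When the variables outside $A$ are fixed, $\psi_B$ is linear in $\psi_A$. So $\bar g_A$ is a sum of absolute values of linear forms in $\psi_A$, and \eqref{eq:lewis} gives
\[
\nu'(y)|g_A(y)|\le\nu'(y)\bar g_A(y)\le s_y\,\nu(\bar g).
\]
Thus the new values of $\nu(g)$ and $\nu(\bar g)$ are means of $M$ independent terms bounded by $3R\,\nu(\bar g)$, and their expectations are the old values. By Hoeffding's inequality, $M=O(R^2d^2\rho^{-2}\log(4d/\eta'))$ ensures that both change by at most $\frac\rho{2d}\nu(\bar g)$, except with probability $\eta'/d$.

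If this holds at all merges, then $\nu(\bar g)\le(1+\frac\rho{2d})^d\|\bar g\|_1\le2\|\bar g\|_1$ throughout. The total change of $\nu(g)$ is then at most $\rho\|\bar g\|_1$. Every listed measure has at most $(M+P)^2$ atoms.
\end{proof}

\subsection{Construction of the weight}
If $D=0$, take $w_B=w_B^0/8$. Otherwise let $v(x)$ be the matrix with columns $v_1(x),\dots,v_D(x)$. It has at most $P^2$ rows. For positive definite $\Gamma\in\bR^{D\times D}$, put
\[
u_\Gamma(x)=\frac{\|v(x)\Gamma^{-1/2}\|_F}{\sqrt D},\qquad\cT(\Gamma)=\sum_x\frac{v(x)^\top v(x)}{w_B^0(x)+u_\Gamma(x)}.
\]
If $a\ge1$ and $\Gamma\preceq a\Gamma'$, then $u_\Gamma\ge u_{\Gamma'}/\sqrt a$, and so
\begin{equation}\label{eq:contract}
\cT(\Gamma)\preceq\sqrt a\,\cT(\Gamma').
\end{equation}
Thus $\cT$ is a contraction for Thompson's metric $\min\{\log a:\Gamma'/a\preceq\Gamma\preceq a\Gamma'\}$, which is complete on the positive definite matrices. Let $\Gamma_*$ be its fixed point and $u_*=u_{\Gamma_*}$.

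Taking the trace of $\Gamma_*^{-1}\cT(\Gamma_*)=I$ gives $\sum_xu_*^2/(w_B^0+u_*)=1$. By the Cauchy--Schwarz inequality, $\|u_*\|_1^2\le4+\|u_*\|_1$, so $\|u_*\|_1\le2.6$. Hence $1/|\cX_B|\le w_B^0+u_*\le7$ pointwise, and
\begin{equation}\label{eq:start}
I/7\preceq\Gamma_*\preceq|\cX_B|\,I.
\end{equation}

\emph{Approximating $\cT$.} Let $\Gamma\succeq\Gamma_*/2$. Then $\|u_\Gamma\|_1\le2.6\sqrt2\le4$. Each entry of $\Gamma^{-1/2}\cT(\Gamma)\Gamma^{-1/2}$ is a sum $\sum_xg(x)$, where $g$ can be evaluated and
\[
|g(x)|\le Du_\Gamma(x)\le\bar g(x):=\sqrt D\sum_{\alpha,a}\big|(v(x)\Gamma^{-1/2})_{\alpha a}\big|,\qquad\|\bar g\|_1\le4PD^{3/2}.
\]
Apply Lemma \ref{lem:quad} to each entry on or above the diagonal. For any $\rho\in[1/(3N),1)$, this gives in $N^{O(1)}$ operations a symmetric matrix $\tilde{\cT}$ with
\begin{equation}\label{eq:approxT}
-\rho\Gamma\preceq\tilde{\cT}-\cT(\Gamma)\preceq\rho\Gamma.
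\end{equation}
We call this routine $O(P)$ times, and choose $\eta'$ so that the total failure probability is at most $\eta/(10d)$.

\emph{Iteration.} Start from $\Gamma=|\cX_B|I$, and repeat $\Gamma\leftarrow(\Gamma+\tilde{\cT})/2$ with $\rho=1/10$. Suppose that $\Gamma_*/2\preceq\Gamma\preceq a\Gamma_*$ with $a\ge2$. By \eqref{eq:contract} and \eqref{eq:approxT}, the next iterate $\Gamma^+$ satisfies
\[
\tfrac12\Gamma_*\preceq\tfrac12\big(0.45+2^{-1/2}\big)\Gamma_*\preceq\Gamma^+\preceq\tfrac12\big(1.1a+\sqrt a\big)\Gamma_*\preceq0.91a\,\Gamma_*.
\]
By \eqref{eq:start} we may start with $a=7|\cX_B|$, and $\log|\cX_B|\le P$. After $O(P)$ steps we therefore have $\Gamma_*/2\preceq\Gamma\preceq2\Gamma_*$, and then $\cT(\Gamma)\succeq\Gamma_*/\sqrt2\succeq\Gamma/3$.

Set $w_B=(w_B^0+u_\Gamma)/8$. Then (a) holds, and $\Gamma_B=8\cT(\Gamma)\succeq\frac83\Gamma$. For $f=vc$,
\[
|f|(x)\le\sqrt D\,u_\Gamma(x)\,\|\Gamma^{1/2}c\|\le\sqrt D\cdot8w_B(x)\cdot\sqrt{3/8}\,\|f\|_{w_B}=\sqrt{24D}\,w_B(x)\|f\|_{w_B}.
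\]
Since $D\le2P_B$, this gives (b). Finally, call the routine once more with $\rho=1/(3N)$ and set $\tilde\Gamma_B=8\tilde{\cT}$. This gives (c). \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\emph{The family.} Let $W$ be a class of the bipartition of $T$ with $P_W\ge P/2$. The variables outside $W$ are independent and uniform on $[r]$. Given these, the variables in $W$ are independent. For $k\in W$ of degree $d_k$, whose neighbors take the values $s\in[r]^{d_k}$, the law of $X_k$ is a perturbation of
\[
q_{k,s}(y)=\frac1{2n}+\frac{\#\{j:s_j=y\}}{2d_k},\qquad y\in[n].
\]
Form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of symbols. At least half of them have $q_{k,s}$-mass at most $6/n$. Attach a sign to each such pair. According to this sign, move mass $\tau_k/(2n)$ from one symbol of the pair to the other, where $\tau_k=\alpha\sqrt{P_k/P}$ and $0<\alpha\le1/(2\Delta)$. This defines distributions $p_\omega$ for $\omega\in\{-1,1\}^M$, with $M\ge P_W/6\ge P/12$.

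Consider an edge $\{j,k\}$ with $k\in W$. Its two sides are independent given $X_j\in[r]$, so Condition \ref{cond:rank} holds. The leading $r\times r$ submatrix of $Z_{jk}$ is
\[
\frac1r\Big(\frac1{2d_k}I+\beta\mathbf 1\mathbf 1^\top+\Xi\Big),
\]
where $\beta\ge0$ and the entries of $\Xi$ are at most $\tau_k/(2n)$ in absolute value. So $\|\Xi\|\le1/(4\Delta)$ and $\sigma_r(Z_{jk})\ge1/(4r\Delta)$. This is Condition \ref{cond:sketch}.

\emph{Separation.} By the Varshamov--Gilbert bound \cite{Tsy}, there is a code of at least $\max\{2,2^{M/8}\}$ sign vectors with pairwise Hamming distance at least $M/8$. Let $\omega\ne\omega'$ be codewords, and take expectations under $p_{\omega'}$. We have $p_\omega/p_{\omega'}=\prod_{k\in W}(1+z_k)$, where $1+z_k$ is the ratio of the conditional laws of $X_k$. Given the variables outside $W$, the $z_k$ are independent and centered, and $|z_k|\le4\tau_k$.

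Put $U=\sum_kz_k$ and $v=16\alpha^2\le1$, so that $\sum_k(4\tau_k)^2\le v$. Each differing sign contributes at least $r^{-d_k}(\tau_k/n)^2/(6/n)=\alpha^2/(6P)$ to $\bE U^2$. Hence
\[
\bE U^2\ge\frac{\alpha^2}{576},\qquad\bE U^4\le3v^2,\qquad\bE\Big(\frac{p_\omega}{p_{\omega'}}-1-U\Big)^2\le\ee^v-1-v\le v^2.
\]
H\"older's inequality gives $\bE|U|\ge(\bE U^2)^{3/2}/(\bE U^4)^{1/2}\ge c_1\alpha$ for an absolute $c_1>0$. Therefore $\|p_\omega-p_{\omega'}\|_1\ge c_1\alpha-16\alpha^2$. Take $\alpha=4\epsilon/c_1$. If $c$ is small, then $\alpha\le1/(2\Delta)$ and this distance exceeds $2\epsilon$. So the estimator identifies the codeword with probability at least $1-\eta$.

\emph{Information.} We have $D_{\mathrm{KL}}(p_\omega\|p_{\omega'})\le\log\bE(p_\omega/p_{\omega'})^2\le v$. The Bretagnolle--Huber inequality \cite{Tsy} gives $2\eta\ge\frac12\ee^{-Nv}$, and hence $Nv\ge\max\{\log2,\frac13\log(1/\eta)\}$. Fano's inequality gives $Nv+\log2\ge\frac78\cdot\frac M8\log2$. Together these imply $N\epsilon^2\gtrsim P+\log(1/\eta)$. \qed

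\section{Proof of Theorem \ref{thm:sketchlower}}\label{app:sketch}

Let $\hat M_k$ be the empirical $2\times2$ marginal of $(X_k,X_{k+1})$. Let $\hat Z_k(x_k)$ be the empirical marginal of $(X_{k-1},X_k,X_{k+1})$ at $X_k=x_k$, viewed as a matrix. It is a row vector for $k=1$ and a column vector for $k=d$. The population pair marginal is $\frac12OO^\top$, where $O$ has columns $\pi_+,\pi_-$. Its singular values are $1/2$ and $1/8$, so all $\hat M_k$ are invertible with probability tending to one.

On this event, the rank-two SVD in TTNS-Sketch discards nothing. The interior cores are $\hat Q_{k-1}^{-1}\hat M_{k-1}^{-1}\hat Z_k\hat Q_k$ with invertible gauge matrices $\hat Q_k$, and the end cores are analogous. The gauge matrices cancel, which leaves
\[
\PTS(x)=\hat Z_1(x_1)\hat M_1^{-1}\hat Z_2(x_2)\cdots\hat M_{d-1}^{-1}\hat Z_d(x_d).
\]
This is a smooth function of the empirical distribution near $p^\star$, and by Lemma \ref{lem:glue} it maps $p^\star$ to itself. By the delta method, $\sqrt N(\PTS-p^\star)$ converges in law to a centered Gaussian vector $\mathcal G$. The variance of $\mathcal G(x)$ equals that of $I_x(Y)$, where $Y\sim p^\star$ and $I_x(y)$ is the derivative of $\PTS(x)$ in the direction $\delta_y-p^\star$.

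View $I_x(y)$ as a multilinear polynomial in $y\in\{-1,1\}^d$. It has degree at most three, and the cubic terms come only from varying $\hat Z_k$ with $1<k<d$. Write $\pi_\pm$ also for the product measures. By Lemma \ref{lem:glue}, the population factor to the left of $\hat Z_k$ is the row vector $(\pi_+(x_{<k}),\pi_-(x_{<k}))O^{-1}$. Its entry at $y_{k-1}$ is
\[
\pi_+(x_{<k})\big(\tfrac12+y_{k-1}\big)+\pi_-(x_{<k})\big(\tfrac12-y_{k-1}\big).
\]
The factor to the right has the same form, and $\mathbf 1(y_k=x_k)=(1+x_ky_k)/2$. So the coefficient of $y_{k-1}y_ky_{k+1}$ in $I_x$ is
\[
c_k(x)=\frac{x_k}2\,(\pi_+-\pi_-)(x_{<k})\,(\pi_+-\pi_-)(x_{>k}).
\]
Given the mixture component, the $Y_j$ are independent with variance $3/4$. Centering them does not change the cubic coefficients, and distinct centered monomials are orthogonal. Hence $\operatorname{Var}\mathcal G(x)\ge(3/4)^3\sum_kc_k(x)^2$, and
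\[
\bE|\mathcal G(x)|\ge\sqrt{2/\pi}\,(3/4)^{3/2}\max_k|c_k(x)|\ge\tfrac12\max_k|c_k(x)|.
\]

For $1<k<d$, let $\Omega_k$ be the set of $x$ such that $x_k=1$, $x_j+\dots+x_{k-1}\ge1$ for all $j<k$, and $x_{k+1}+\dots+x_j\le-1$ for all $j>k$. On $\Omega_k$ the partial sums of $x$ have their unique maximum at $k$, so these sets are disjoint. On $\Omega_k$ we also have $\pi_-(x_{<k})\le\pi_+(x_{<k})/3$ and $\pi_+(x_{>k})\le\pi_-(x_{>k})/3$. A random walk from zero with steps drawn from $\pi_+$ stays positive forever with probability $1/2$. Therefore
\[
\sum_{x\in\Omega_k}|c_k(x)|\ge\frac12\Big(\frac23\cdot\frac12\Big)^2=\frac1{18},\qquad\text{and so}\qquad\bE\|\mathcal G\|_1\ge\frac{d-2}{36}.
\]
Minkowski's inequality gives $\bE\|\mathcal G\|_1^2\le\frac\pi2(\bE\|\mathcal G\|_1)^2$. By the Paley--Zygmund inequality, $\|\mathcal G\|_1>(d-2)/72$ with probability at least $1/(2\pi)>1/7$. The portmanteau theorem completes the proof. \qed

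\end{document}
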